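# Separating Bayes from Conditional-Independence Aggregation via Completing the Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label aggregation methods usually treat judges as conditionally independent (CI) given the true label. Balasubramanian, Podkopaev and Kasiviswanathan proved that this can leave a constant excess risk. For class-conditional Curie–Weiss judges, the Bayes risk vanishes as the panel grows, while the CI-predictor does no better than the prior. We give a short, self-contained proof of their theorem. Completing a square in one finite sum bounds the probability of every vote count, and a union bound finishes the argument. The proof uses no binomial coefficients, entropy, Gaussian integrals or asymptotic expansions. It gives an explicit risk bound for every panel size, and it allows the negative class to be critical. We also give short proofs of their two companion results, on informative marginals and on latent factors.

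## 1 Introduction

AI systems are often graded by panels of LLM judges. Each of $K$ judges casts a binary vote on an item, and an aggregation rule turns the votes into a guess for the hidden label $Y\in\{0,1\}$. The standard rules, which go back to Dawid and Skene [4], model the votes as *conditionally independent* (CI) given $Y$.

Judges built from similar data need not behave this way. The main theorem of Balasubramanian, Podkopaev and Kasiviswanathan [1, Theorem 1] shows that enlarging the panel does not repair the resulting errors. In their example, the votes follow a Curie–Weiss law whose inverse temperature $\beta$ depends on the label. Each vote is a fair coin under both labels, yet the size of the average spin $M_K$ identifies the label with vanishing error.

The difficult part is to locate $M_K$. The proof in [1] uses a uniform Stirling approximation, a classification of the maximizers of an entropy functional, and two concentration lemmas. In this work, we replace all of these steps by one observation. The quantity
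$$F(m)=\mathbb E\,e^{-\beta K(M_K-m)^2/2}$$
lies between $\mathrm P(M_K=m)$ and $1$, so
$$\mathrm P(M_K=m)\le F(m)/F(m')\qquad\text{for all real } m,m'.$$
The ratio is explicit, because the square in the exponent cancels the interaction between the judges. The two underlying inequalities are those used by Guerra [8] to compute the Curie–Weiss free energy. We divide one by the other at individual values of $m$, so the free energy never has to be computed.

### 1.1 Our Contributions

- **A Short Proof of the Separation.** We prove all three assertions of [1, Theorem 1], for every admissible prior, pair of temperatures and threshold. Appendix B.1 contains the whole proof and relies on no cited result.
- **A Finite-Panel Bound.** The same proof bounds the risk explicitly for each $K$, and it covers the critical value $\beta_0=1$ (Section 3.1).
- **The Companion Results.** The same inequality, together with a spin flip, proves the version with informative marginals [1, Theorem 2] (Section 3.2). Appendix C proves the latent-factor separation [1, Theorem 3] by a separate martingale argument.

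Appendix A credits earlier work and compares our proof with the other known routes.

## 2 Curie–Weiss Models for Dependent Judges

An item has a label $Y$ with $\mathrm P(Y=1)=\pi\in(0,1)$ and receives votes $J\in\{0,1\}^K$. Define the spins, the magnetization and the vote fraction by
$$X_j=2J_j-1,\qquad M_K=\frac1K\sum_{j=1}^K X_j,\qquad s_K=\frac{1+M_K}{2}.$$
The magnetization takes $K+1$ values. For $\beta>0$ and $h\in\mathbb R$, the Curie–Weiss law on $\{-1,+1\}^K$ is
$$\mathrm P_{\beta,h}(X=x)=\frac1Z\exp\Big(\frac{\beta}{2K}\Big(\sum_j x_j\Big)^2+h\sum_j x_j\Big),\tag{1}$$
where $Z$ is the normalizing constant.

**Ising Form.** Expanding the square gives
$$\Big(\sum_jX_j\Big)^2=K^2-4(K-1)\sum_jJ_j+4\sum_{j\ne k}J_jJ_k.$$
Thus $\mathrm P_{\beta,0}$ is the Ising law proportional to $\exp\big(\sum_jh_jJ_j+\frac12\sum_{j\ne k}W_{jk}J_jJ_k\big)$, with $h_j=-2\beta(1-1/K)$ and $W_{jk}=4\beta/K$.

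**Bayes and CI Predictors.** A rule $g$ has risk $R(g)=\mathrm P(g(J)\ne Y)$. The Bayes predictor $g_K^\star=\mathbf 1\{\mathrm P(Y=1\mid J)\ge\frac12\}$ minimizes this risk.

The CI-predictor $g_K^{\rm ind}$ applies the same threshold, but computes its posterior as if the votes in class $y$ were independent with their true marginal $q_{y,K}=\mathrm P(J_1=1\mid Y=y)$. Explicitly,
$$g_K^{\rm ind}=\mathbf 1\Big\{\tfrac1K\operatorname{logit}\pi+\ell(s_K;q_{0,K},q_{1,K})\ge0\Big\},\tag{2}$$
where
$$\ell(s;q_0,q_1)=s\log\frac{q_1}{q_0}+(1-s)\log\frac{1-q_1}{1-q_0}.$$
Here $\operatorname{logit}$ is the inverse of the logistic function $\sigma(u)=1/(1+e^{-u})$.

## 3 Separation Results

This section states the two Curie–Weiss separations, and Appendix B proves them. Both are governed by the function
$$f_{\beta,h}(m)=e^{-\beta m^2/2}\cosh(\beta m+h),\qquad (\log f_{\beta,h})'(m)=\beta\big(\tanh(\beta m+h)-m\big).\tag{3}$$

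### 3.1 Failure of the CI-predictor at Zero Field

We begin with the main result, in which the label affects only how strongly the judges agree.

**Theorem 1 (Bayes versus CI at zero field; cf. [1, Theorem 1]).** *Let $0<\beta_0\le1<\beta_1$, and let $X$ have law $\mathrm P_{\beta_y,0}$ given $Y=y$. Write $f_y=f_{\beta_y,0}$.*

1. **(CI Returns the Prior)** *For all $K$, we have $q_{0,K}=q_{1,K}=\frac12$, and the CI posterior is identically $\pi$. Hence $g_K^{\rm ind}\equiv\mathbf 1\{\pi\ge\frac12\}$ and $R(g_K^{\rm ind})=\min\{\pi,1-\pi\}$.*

2. **(Bayes Is Consistent)** *The equation $m=\tanh(\beta_1m)$ has exactly one positive root $m_\star$, and $m_\star<1$. For every $t\in(0,m_\star^2)$ and every $K$, the test $\tilde g_K=\mathbf 1\{M_K^2\ge t\}$ satisfies*
$$R(g_K^\star)\le R(\tilde g_K)\le(K+1)\rho^K,\qquad \rho:=\max\Big\{\frac{f_0(\sqrt t)}{f_0(0)},\ \frac{f_1(\sqrt t)}{f_1(m_\star)}\Big\}<1.\tag{4}$$
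*In particular, both risks tend to $0$.*

3. **(The Gap Persists)** *As $K\to\infty$, we have $R(g_K^{\rm ind})-R(g_K^\star)\to\min\{\pi,1-\pi\}>0$.*

The statement in [1] assumes $\beta_0<1$ and asserts convergence in place of (4). The two ratios in $\rho$ correspond to the two kinds of error. Each compares the value of $f_y$ at the threshold with its value at the typical magnetization of class $y$. For example, $\beta_0=\frac12$, $\beta_1=2$ and $t=\frac14$ give $\rho<0.97$.

### 3.2 Extension to Judges That Beat Chance

External fields make each vote informative. If the field in the positive class is weak, however, the panel still settles on the wrong sign with positive probability, and the CI-predictor follows it.

**Theorem 2 (Separation with external fields; cf. [1, Theorem 2]).** *Let $0<\beta_0<1<\beta_1$ and $h_0<0<c$. Let $X$ have law $\mathrm P_{\beta_0,h_0}$ given $Y=0$ and law $\mathrm P_{\beta_1,c/K}$ given $Y=1$. Let $m_0\in(-1,0)$ be the unique root of $m=\tanh(\beta_0m+h_0)$, let $m_\star$ be as in Theorem 1, and put*
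$$p=\sigma(2cm_\star),\qquad q_0=\frac{1+m_0}{2},\qquad q_1=\frac{1+(2p-1)m_\star}{2}.$$
*Suppose that $(1-m_\star)/2<q_0$, or equivalently $|m_0|<m_\star$.*

1. **(Each Judge Beats Chance)** *For every $K$, we have $q_{0,K}<\frac12<q_{1,K}$. Moreover, $q_{y,K}\to q_y$ and $q_0<\frac12<q_1$.*

2. **(Bayes Is Consistent)** *For every $t\in(|m_0|,m_\star)$, the risk of $\mathbf 1\{|M_K|\ge t\}$ tends to $0$. Hence $R(g_K^\star)\to0$.*

3. **(The Gap Persists)** *Both $R(g_K^{\rm ind})$ and $R(g_K^{\rm ind})-R(g_K^\star)$ tend to $\pi(1-p)>0$. This remains true if the CI-predictor uses $q_y$ in place of $q_{y,K}$.*

**Remark 1 (Finite and limiting marginals).** The statement in [1] uses one symbol for $q_{y,K}$ and its limit. Theorem 2 covers both readings.

## 4 Limitations and Conclusion

Our argument uses two features of the model: the interaction is a positive multiple of the square of one linear statistic, and that statistic takes few values. We make no claim for general Ising couplings, and we do not claim that the rate $\rho$ is optimal. Like the theorems in [1], our results concern population predictors and do not address parameters fitted by EM.

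Within this setting, the separation needs no asymptotic theory of the Curie–Weiss model. It follows from one finite sum and the sign of $\tanh(\beta m)-m$.

---

# Appendix

## A Related Works

The three separation theorems are due to [1], and we know of no other proof written for them. Theorem 1 also follows from the classical law of large numbers for the Curie–Weiss magnetization, so the proofs of that law are the natural comparison.

The counting proof, used in [1] and based on [7, Chapter 2], writes the law of $M_K$ with binomial coefficients. It estimates them uniformly in terms of entropy and then solves a variational problem. Our proof never counts the configurations with a given magnetization, and it has no error terms.

The shortest standard proof we know uses the Hubbard–Stratonovich transform, as in Ellis and Newman [6]. One adds an independent Gaussian to $M_K$ and computes the density of the sum. One then estimates a ratio of integrals over $\mathbb R$ by Laplace's method, controls the tails, and removes the Gaussian. Our $F$ is that density up to a constant factor, so identity (5) below is classical. We keep only this identity. The inequalities $\mathrm P(M_K=m)\le F(m)\le1$ replace the auxiliary variable, the integrals and the final removal step.

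The closest work is Guerra's computation of the free energy [8, Section 2]; see also [2, Section 2.1]. It is in the spirit of the approximating Hamiltonian method of Bogoliubov Jr. Guerra bounds $Z$ from below using $M_K^2\ge2mM_K-m^2$. He bounds it from above by summing over the $K+1$ events $\{M_K=m\}$, on which equality holds. In our notation, these steps are $F(m)\le1$ and $\mathrm P(M_K=m)\le F(m)$, and we claim neither as new. The usual passage from the limiting free energy to concentration requires a further convexity and differentiability argument. Taking the ratio before summing or maximizing avoids both the limit and that argument. We have not seen the resulting Lemma 1 stated, although specialists may know it.

Chatterjee's exchangeable-pair inequality [3] concentrates $M_K$ near the set of roots of $m=\tanh(\beta m)$. This set contains $0$ even when $\beta>1$, so that inequality alone does not control the error under $Y=1$. Kirsch [9] obtains the limit laws by evaluating moments of every order asymptotically.

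Finally, the martingale argument in Appendix C follows Doob's proof of posterior consistency [5].

## B Proofs from Section 3

### B.1 Proof of Theorem 1

**Lemma 1 (Pointwise bound).** *For all $K\ge1$, $\beta>0$ and $h,m,m'\in\mathbb R$,*
$$\mathrm P_{\beta,h}(M_K=m)\le\Big(\frac{f_{\beta,h}(m)}{f_{\beta,h}(m')}\Big)^K.$$

*Proof.* In the following expectation, the term in $M_K^2$ cancels the quadratic term of (1), and the remaining sum factorizes over the spins:
$$F(m):=\mathbb E_{\beta,h}\,e^{-\beta K(M_K-m)^2/2}=\frac{e^{-\beta Km^2/2}}{Z}\sum_{x\in\{\pm1\}^K}e^{(\beta m+h)\sum_jx_j}=\frac{2^K}{Z}f_{\beta,h}(m)^K.\tag{5}$$
The variable being averaged lies in $(0,1]$ and equals $1$ when $M_K=m$. Hence $\mathrm P_{\beta,h}(M_K=m)\le F(m)\le F(m)/F(m')$. ∎

*Proof of Theorem 1.* For assertion (1), the flip $x\mapsto-x$ preserves both class-conditional laws, so $q_{0,K}=q_{1,K}=\frac12$. The two product likelihoods therefore coincide, and the CI posterior is $\pi$. The resulting constant rule $\mathbf 1\{\pi\ge\frac12\}$ has risk $\min\{\pi,1-\pi\}$.

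For assertion (2), note that $f_0$ and $f_1$ are even, and that by (3) the derivative $f_y'(m)$ has the sign of $\tanh(\beta_ym)-m$.

*Error under $Y=0$.* Since $\tanh(\beta_0m)<m$ for $m>0$, the function $f_0$ strictly decreases on $[0,\infty)$. Apply Lemma 1 with $m'=0$, and sum over the at most $K+1$ possible magnetizations with $|m|\ge\sqrt t$:
$$\mathrm P(M_K^2\ge t\mid Y=0)\le(K+1)\Big(\frac{f_0(\sqrt t)}{f_0(0)}\Big)^K.$$

*Error under $Y=1$.* The function $\tanh(\beta_1m)-m$ is strictly concave on $[0,\infty)$, vanishes at $0$ with positive slope, and is negative at $1$. It therefore has a single positive zero $m_\star<1$, and it is positive on $(0,m_\star)$ and negative on $(m_\star,\infty)$. In particular, $f_1$ strictly increases on $[0,m_\star]$. Apply Lemma 1 with $m'=m_\star$, and sum over $|m|<\sqrt t$:
$$\mathrm P(M_K^2<t\mid Y=1)\le(K+1)\Big(\frac{f_1(\sqrt t)}{f_1(m_\star)}\Big)^K.$$

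Both ratios are less than $1$, because $0<\sqrt t<m_\star$. Averaging over $Y$ and using the optimality of $g_K^\star$ gives (4). Assertion (3) follows from assertions (1) and (2). ∎

### B.2 Proof of Theorem 2

*Proof.* We first find the limit of $M_K$ in each class.

*Class $0$.* The function $\tanh(\beta_0m+h_0)-m$ strictly decreases, is positive at $-1$, and is negative at $0$. Hence it has a unique zero $m_0$, which lies in $(-1,0)$. By (3), $f=f_{\beta_0,h_0}$ strictly increases up to $m_0$ and strictly decreases afterwards. For $\varepsilon>0$, Lemma 1 gives
$$\mathrm P(|M_K-m_0|\ge\varepsilon\mid Y=0)\le(K+1)\max_\pm\Big(\frac{f(m_0\pm\varepsilon)}{f(m_0)}\Big)^K\to0.$$

*Class $1$.* The field $c/K$ multiplies each unnormalized weight by $e^{cM_K}\in[e^{-c},e^c]$, so $\mathrm P_{\beta_1,c/K}\le e^{2c}\,\mathrm P_{\beta_1,0}$. By Appendix B.1, the even function $f_1=f_{\beta_1,0}$ strictly increases on $[0,m_\star]$ and strictly decreases afterwards. For $0<\varepsilon<m_\star$, Lemma 1 gives
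$$\mathrm P\big(\big||M_K|-m_\star\big|\ge\varepsilon\mid Y=1\big)\le e^{2c}(K+1)\max_\pm\Big(\frac{f_1(m_\star\pm\varepsilon)}{f_1(m_\star)}\Big)^K\to0.$$

Thus $|M_K|$ converges in probability to $|m_0|<t$ in class $0$ and to $m_\star>t$ in class $1$. This proves assertion (2).

We turn to assertion (1). Pairing $x$ with $-x$ in (1) gives the exact identity
$$\mathrm P_{\beta,h}(M_K=-m)=e^{-2Khm}\,\mathrm P_{\beta,h}(M_K=m).\tag{6}$$
It shows that $\mathbb E_{\beta,h}M_K$ has the sign of $h$. By exchangeability, $q_{y,K}=(1+\mathbb E[M_K\mid Y=y])/2$, so $q_{0,K}<\frac12<q_{1,K}$.

Identity (6) and bounded convergence also give
$$\mathrm P(M_K>0\mid Y=1)=\mathbb E\big[\sigma(2c|M_K|)\,\mathbf 1\{M_K\ne0\}\mid Y=1\big]\to p.$$
Hence in class $1$ the law of $M_K$ converges to $p\,\delta_{m_\star}+(1-p)\,\delta_{-m_\star}$. Taking means in both classes gives $q_{y,K}\to q_y$. Finally, $q_0<\frac12<q_1$ because $m_0<0$ and $p>\frac12$.

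For assertion (3), write $\ell(s)=\ell(s;q_0,q_1)$. With either choice of marginals, the score in (2) equals $\ell(s_K)+o(1)$, uniformly in the votes. The affine function $\ell$ is increasing, and
$$\ell(q_0)=-\mathsf{KL}(q_0\|q_1)<0<\mathsf{KL}(q_1\|q_0)=\ell(q_1),$$
where $\mathsf{KL}$ is the Bernoulli relative entropy. By the hypothesis and $p<1$,
$$\frac{1-m_\star}{2}<q_0<q_1<\frac{1+m_\star}{2}.$$
In class $0$, the score therefore converges in probability to $\ell(q_0)<0$. In class $1$, its limit in law equals $\ell\big(\frac{1+m_\star}{2}\big)>0$ with probability $p$ and $\ell\big(\frac{1-m_\star}{2}\big)<0$ with probability $1-p$. So $R(g_K^{\rm ind})\to\pi(1-p)$, and assertion (2) gives the same limit for the excess risk. ∎

## C Separation under a Latent Factor

The remaining separation in [1] is proved there with Stirling's formula and Laplace's method. Neither is needed. This appendix is independent of Appendix B.

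Fix $a,b\in\mathbb R$, $\lambda\ne0$ and $v>0$. Let $U\sim\mathcal N(0,v)$ be independent of $Y$, and put
$$s_\infty=\sigma\big(b+(2Y-1)(a+\lambda U)\big).$$
Given $(Y,U)$, let $J_1,J_2,\dots$ be independent $\mathrm{Bernoulli}(s_\infty)$ votes. Their marginals $q_y=\mathbb E[s_\infty\mid Y=y]$ do not depend on $K$. Define
$$L^\star=\operatorname{logit}\pi+\frac{2a}{\lambda^2v}\big(\operatorname{logit}s_\infty-b\big),\qquad L^{\rm ind}=\ell(s_\infty;q_0,q_1),\qquad\eta_\infty=\sigma(L^\star).$$

**Theorem 3 (Separation under a logistic-normal factor; cf. [1, Theorem 3]).** *Suppose that $L^\star$ and $L^{\rm ind}$ are almost surely nonzero. Then, almost surely,*
$$g_K^\star\to g_\infty^\star:=\mathbf 1\{L^\star\ge0\},\qquad g_K^{\rm ind}\to g_\infty^{\rm ind}:=\mathbf 1\{L^{\rm ind}\ge0\}.$$
*Moreover,*
$$R(g_K^{\rm ind})-R(g_K^\star)\to\mathbb E\big[\,|2\eta_\infty-1|\,\mathbf 1\{g_\infty^{\rm ind}\ne g_\infty^\star\}\big],$$
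*and this limit is positive whenever the two limiting rules disagree with positive probability.*

*Proof.* Given $Y=y$, the variable $\operatorname{logit}s_\infty$ is normal with mean $b+(2y-1)a$ and variance $\lambda^2v$. The ratio of these two densities gives $\mathrm P(Y=1\mid s_\infty)=\eta_\infty$. The votes are independent of $Y$ given $s_\infty$, so
$$\eta_K:=\mathrm P(Y=1\mid J_1,\dots,J_K)=\mathbb E[\eta_\infty\mid J_1,\dots,J_K].$$

By the strong law applied conditionally on $(Y,U)$, we have $s_K\to s_\infty$ almost surely. In particular, $\eta_\infty$ is almost surely a function of the full vote sequence. Lévy's upward theorem [10, Section 14.2] states that $\mathbb E[\xi\mid\mathcal F_K]\to\mathbb E[\xi\mid\mathcal F_\infty]$ almost surely, whenever $\xi$ is integrable and the $\sigma$-fields $\mathcal F_K$ increase and generate $\mathcal F_\infty$. It gives $\eta_K\to\eta_\infty$ almost surely. Since there are no ties, this limit and (2) yield the convergence of both rules.

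Given the first $K$ votes, predicting $0$ errs with probability $\eta_K$, and predicting $1$ errs with probability $1-\eta_K$. Hence
$$R(g_K^{\rm ind})-R(g_K^\star)=\mathbb E\big[\,|2\eta_K-1|\,\mathbf 1\{g_K^{\rm ind}\ne g_K^\star\}\big].$$
Bounded convergence gives the stated limit. The positivity claim follows because $\eta_\infty\ne\frac12$ almost surely. ∎
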